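# Sufficient variable screening with dependent predictors: the trade-off between sample size and model size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many observations a model-free procedure needs to retain all $s$ active predictors in a set of size $d$. Here $s$ is fixed, there are at least $4sd$ dependent predictors with unknown distribution, and each has $q$ levels or slices that resolve the regression. Suppose that the signal strength is a small constant, and that the level probabilities of each predictor, given all the others, are within a large constant factor of uniform. The minimax sample size is then $q^{s/2}+q^{3s/4}/\sqrt d$. Exact selection therefore needs $q^{3s/4}$ observations, while screening with the customary $d=\lfloor n/\ln n\rfloor$ needs $q^{s/2}$, as it does for independent predictors. If only low-dimensional marginal probabilities are so bounded, the minimax sample size is $q^{s/2}/u+q^{3s/4}/\sqrt{u\min(d,q)}$ for every small signal strength $u$. Active predictors may be marginally independent of the response. The procedures use independence measures and search over subsets.

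*Keywords:* Hilbert–Schmidt independence criterion; Minimax sample size; Model size; Sufficient variable selection; Sure screening

## 1. Introduction

Variable selection seeks exactly the active predictors of a regression. Variable screening seeks a set of moderate size $d$ that contains them. Following Fan and Lv [8], many model-free screening methods have been developed; see, e.g., [16,17,21]. Most rank the predictors by a marginal measure of dependence, so they can lose an active predictor that is marginally independent of the response.

Yang, Yin and Zhang [19] addressed this difficulty through an implication taken from [20]:

$$(Y,\mathbf X_2)\perp\!\!\!\perp\mathbf X_1\quad\Longrightarrow\quad Y\perp\!\!\!\perp\mathbf X_1\mid\mathbf X_2. \tag{1}$$

They measure the dependence of each predictor on the response and the remaining predictors together, and keep $d=\lfloor n/\ln n\rfloor$ variables in all. This measure is also positive for every inactive predictor that depends on other predictors. For a correlated design, their theory therefore does not show that a set of size $d$ suffices. Three questions remain. Does screening need fewer observations than selection? Can it be done at the cost of an unconditional independence test when the predictors are dependent? How large must $d$ be?

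In this paper, we answer these questions for a fixed number $s$ of active predictors, each with $q$ levels or slices. Suppose that the conditional level probabilities of each predictor, given the others, are within a large constant factor of $1/q$. For a fixed small signal strength, the necessary and sufficient sample size is, up to logarithmic factors,

$$q^{s/2}+q^{3s/4}/\sqrt d. \tag{2}$$

The first term is needed even for independent predictors. The second is the cost of dependence, and it disappears when $d$ reaches $q^{s/2}$, which is the sample size at that point. Thus the convention $d\approx n$ is necessary and sufficient, up to logarithms, for dependence to cost nothing. The procedure that attains (2) applies (1) after reweighting the data.

When only marginals of dimension at most $2s$ are bounded, we also obtain the dependence on the signal strength $u$. The answer is then

$$q^{s/2}/u+q^{3s/4}/\sqrt{u\min(d,q)}, \tag{3}$$

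so the gain from screening stops at $d=q$.

The closest earlier results concern selection or testing. Comminges and Dalalyan [6] gave tight conditions for nonparametric selection, mainly in the white noise model, where the design plays no role. Beretta et al. [4] found the optimal sample size for noiseless Boolean responses, and Gao and Aragam [11] treated linear models with dependent designs. The forward method of Azadkia and Chatterjee [3] requires that every insufficient set can be improved by a single variable. Canonne et al. [5] tested discrete conditional independence with fourth-order statistics, and proved lower bounds by matching three moments. We use both ideas, although their general bound exceeds $q^s$ when applied to two disjoint candidate sets. The effect of an unknown rough design on variance estimation is studied in [2]. None of these works gives the dependence on $d$ in (2) or (3).

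Section 2 describes the measures and algorithms. Section 3 states their properties and the matching lower bounds, and Section 4 discusses limitations. All proofs are in the Appendices.

Throughout, $Y$ is a univariate or multivariate response and $\mathbf X=(X_1,\ldots,X_p)^\top$. We observe $n$ iid copies of $(\mathbf X,Y)$. The subvectors with indices inside and outside $S$ are $\mathbf X_S$ and $\mathbf X_{-S}$.

## 2. Methodology

### 2.1. Sufficient variable screening

Let $\mathcal D$ be a set of $s$ indices with $Y\perp\!\!\!\perp\mathbf X\mid\mathbf X_{\mathcal D}$.

**Definition 1.** For $d\ge s$, a *screening procedure of size $d$* is a possibly randomized rule that returns a set $\hat{\mathcal D}$ of at most $d$ indices. It succeeds if $\mathcal D\subseteq\hat{\mathcal D}$. The case $d=s$ is exact selection.

Let $L$ be a Gaussian kernel for the response, with $L(y,y)=1$ and feature map $\phi$. The Hilbert space valued function

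$$f(\mathbf X)=\mathrm E\{\phi(Y)\mid\mathbf X\}$$

determines the conditional distribution of $Y$. We write $|\cdot|$ for Hilbert space norms, and $\|f\|^2=\mathrm E|f(\mathbf X)|^2$.

Each $X_\alpha$ is divided into $q\ge2$ fixed slices, and $Z_\alpha\in\{1,\ldots,q\}$ is its slice. For a categorical predictor, the slices are its levels. Put $P_S=\mathrm E(\cdot\mid\mathbf Z_S)$ and

$$K_S(\mathbf x,\mathbf x')=q^{|S|}\,\mathbf 1(\mathbf z_S=\mathbf z'_S).$$

A *candidate* is a set of $s$ indices. For a family $\mathcal C$ of sets, $K_{\mathcal C}$ is the average of $K_S$ over $S\in\mathcal C$.

### 2.2. A zero-sum independence score

For four independent observations and three families of candidates, define

$$\mathcal I(\mathcal C_1,\mathcal C_2,\mathcal C_3)=\mathrm E\big[K_{\mathcal C_1}(\mathbf X_1,\mathbf X_2)K_{\mathcal C_2}(\mathbf X_2,\mathbf X_3)K_{\mathcal C_3}(\mathbf X_3,\mathbf X_4)\,\langle\phi(Y_2)-\phi(Y_1),\phi(Y_3)-\phi(Y_4)\rangle\big]. \tag{4}$$

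The outer kernels form residuals by matching, and the middle kernel measures the dependence of these residuals on other predictors. Statistics of this shape are used in significance testing [9,15]. In (4), the middle kernel need not involve the matching variables, and every kernel may be averaged over candidates. The averaging reduces the variance.

For $T\in\mathcal C$, let

$$\Psi(T)=\mathcal I(\mathcal C,\{T\},\mathcal C),\qquad\Phi(T)=\mathcal I(\{T\},\mathcal C,\mathcal C),\qquad\Theta(T)=\Psi(T)-\Phi(T).$$

Both $\Psi$ and $\Phi$ average to $\mathcal I(\mathcal C,\mathcal C,\mathcal C)$, so

$$\sum_{T\in\mathcal C}\Theta(T)=0. \tag{5}$$

Proposition 1 below shows that $\mathcal D$ has a positive score. Candidates with small scores can therefore be discarded.

### 2.3. Reweighted HSIC

Averaging helps little when many candidates share most of their indices. For such families we use (1).

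**Definition 2.** Fix $M\ge1$. A family $\{A\cup B:B\in\mathcal B\}$ of candidates, with $|A|<s$ and $A\cap B=\emptyset$, is *spread* if every nonempty set $E$ is contained in a proportion at most $(Mq)^{-|E|}$ of the sets $B\in\mathcal B$.

Any family can be decomposed as in [1,14]. While some $A$ with $|A|<s$ lies in at least $(Mq)^{s-|A|}$ members, choose such an $A$ of largest size and remove all members containing it. By maximality, each removed family is spread. In the *remainder*, every $A$ with $|A|\le s$ lies in at most $(Mq)^{s-|A|}$ members.

Consider a spread family and a positive weight $w(\mathbf X)$. Let $\mathrm E_w$ denote expectation under the law with density $w/\mathrm Ew$. Let $H_w(B)$ be the Hilbert–Schmidt independence criterion (HSIC) [12] between $(Y,\mathbf Z_A)$ and $\mathbf Z_B$ under this law, with kernels $K_A(1+L)$ and $K_B$. If $\chi$ is the feature map of the first kernel, then

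$$(\mathrm Ew)^4H_w(B)=\mathrm E\big[w_1w_2w_3w_4K_B(\mathbf X_2,\mathbf X_3)\langle\chi_2-\chi_1,\chi_3-\chi_4\rangle\big], \tag{6}$$

where the subscripts refer to four independent observations. We use the weights

$$w(\mathbf x)=\prod_{t=1}^J\{1+e_t\,g(\mathbf x,\mathbf x^{(t)})\},\qquad g=\frac{\min(K_{\mathcal B},\kappa^s)}{2\kappa^s},\qquad e_t\in\{-1,0,1\}. \tag{7}$$

The points $\mathbf x^{(t)}$ are observations set aside as *landmarks*, and $\kappa$ is the design constant of Section 3.

### 2.4. Algorithms

Let $\ell=\lceil C_1\ln(np)\rceil$ and $m=\lfloor n/(8\ell^2)\rfloor$. There are at most $\ell$ rounds, each with $8m\ell$ fresh observations.

Half of a round's observations form $\ell$ batches, each consisting of four subsamples of size $m$. Within a batch, (4) and (6) are estimated by averaging over the $m^4$ quadruples with one member from each subsample. The mean $\mathrm Ew$ is estimated by the batch mean. Then $\hat\Psi$, $\hat\Phi$ and $\hat H_w$ are the medians over batches. The other half supplies $J$ sets of $\ell$ landmarks, and $\mathbf x^{(t)}$ in (7) ranges over the $t$th set.

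There are two elimination steps.

- The *score step* on a family $\mathcal C$ discards $T$ if $\hat\Psi(T)-\hat\Phi(T)\le\tau\max\{u,\max_{S\in\mathcal C}\hat\Psi(S)\}$.
- The *HSIC step* on a spread family discards $A\cup B$ if $\min_w\hat H_w(B)\le6\theta$, where $\theta=u/(256\kappa^3)$.

Here $u$ is the signal bound of Section 3. The constants $C_1,\tau,J,M$ are chosen in the proofs.

**Elimination by scores (ES$_1$)**

1. Start with the pool of all candidates.
2. While the pool has more than $d/s$ members, use a new round to apply the score step to it.
3. The estimate $\hat{\mathcal D}$ is the union of the remaining candidates.

**Elimination by scores and HSIC (ES$_2$)**

1. Start with the pool of all candidates.
2. While the pool has more than $d/s$ members, decompose it as in Section 2.3 and use a new round as follows.
   - If the remainder contains at least half of the pool, apply the score step to the remainder.
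   - Otherwise, apply the HSIC step to each spread family.
3. The estimate $\hat{\mathcal D}$ is the union of the remaining candidates.

Both algorithms return the empty set if they run out of rounds. Hence $|\hat{\mathcal D}|\le d$ always holds.

## 3. Theoretical properties

We use the following conditions.

**(C1):** $1/\kappa\le q^{|B|}\Pr(\mathbf Z_B=\mathbf z)\le\kappa$ for all $\mathbf z$ and all $B$ with $|B|\le2s$.

**(C2):** $\|f-\mathrm E(f\mid\mathbf X_{\mathcal D\setminus\{\alpha\}})\|^2\ge u>0$ for every $\alpha\in\mathcal D$.

**(C3):** $\|f-P_{\mathcal D}f\|\le c_0\sqrt u$.

Condition (C1) places no smoothness or model on the design. Condition (C2) says that each active predictor matters given the other active predictors. Its left side is the numerator of the kernel partial correlation [13], and it can hold when $Y$ is independent of every proper subvector of $\mathbf X_{\mathcal D}$. Condition (C3) says that the slices resolve the regression. It holds with $c_0=0$ for categorical predictors.

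Let $\sigma(S)=\|f-P_Sf\|$, and let $\Lambda$ be the average of $\sigma(S)$ over the family $\mathcal C$. Unless stated otherwise, $c$ and $C$ are positive generic constants depending only on $s$ and $\kappa$.

**Proposition 1.** *Assume (C1)–(C3), with $c_0=c_0(s,\kappa)$ small enough. If $\mathcal D\in\mathcal C$ and $|\mathcal C|\ge2$, then $\Lambda\ge c\sqrt u$, $\Psi(\mathcal D)\ge c\Lambda^2$ and $\Theta(\mathcal D)\ge c\Lambda^2$.*

This leads to the guarantee for the first algorithm.

**Theorem 1.** *Assume (C1)–(C3), with $c_0=c_0(s,\kappa)$ small enough. If $d\ge s$ and*

$$n\ge C\left\{\frac{q^{s/2}}u+\frac{q^{3s/4}}{\sqrt{u\min(d,q)}}\right\}\ln^2(np),$$

*then* ES$_1$ *satisfies $\Pr(\mathcal D\subseteq\hat{\mathcal D})\ge1-1/(np)$.*

To gain from $d>q$, we strengthen (C1).

**(C1\*):** $1/\kappa\le q^{|B|}\Pr(\mathbf Z_B=\mathbf z\mid\mathbf Z_{-B})\le\kappa$ for all $\mathbf z$ and all $B$ with $|B|\le2s$.

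By the chain rule, (C1\*) follows from the same bound for single predictors, with $\kappa^{1/(2s)}$ in place of $\kappa$. It allows every pair of predictors to be dependent.

**Theorem 2.** *There are $c_0,C>0$, depending only on $s$, $\kappa$ and $u$, with the following property. Under (C1\*), (C2) and (C3), if $d\ge s$ and*

$$n\ge C\left(q^{s/2}+\frac{q^{3s/4}}{\sqrt d}\right)\ln^2(np),$$

*then* ES$_2$ *satisfies $\Pr(\mathcal D\subseteq\hat{\mathcal D})\ge1-1/(np)$.*

The next result shows that both theorems are optimal up to the factor $\ln^2(np)$.

**Theorem 3.** *There are $\kappa_0,u_0,c>0$, depending only on $s$, with the following property. Let $\kappa\ge\kappa_0$, $u\le u_0$, $d\ge s$ and $p\ge4sd$, and consider any screening procedure of size $d$.*

*(a) If $n\le c\{q^{s/2}/u+q^{3s/4}/\sqrt{ud}\}$, it succeeds with probability at most $1/2$ under some distribution satisfying (C1\*), (C2) and (C3). If $n\le cq^{s/2}/u$, the predictors can be taken independent.*

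*(b) If $n\le c\{q^{s/2}/u+q^{3s/4}/\sqrt{u\min(d,q)}\}$, it succeeds with probability at most $1/2$ under some distribution satisfying (C1)–(C3).*

*In these distributions, $Y$ is univariate and continuous, and (C3) holds with $c_0=0$.*

Theorems 2 and 3 explain the customary model size.

**Corollary 1.** *Fix $s$, $\kappa\ge\kappa_0$ and $u\le u_0$, and consider the distributions of Theorem 2. With $d=\lfloor n/\ln n\rfloor$, the guarantee for* ES$_2$ *holds once $n\ge Cq^{s/2}\ln^2(np)$, where $C=C(s,\kappa,u)$. Conversely, suppose that $n\le C'q^{s/2}\ln^2(np)$ and $p\ge4sd$. Any procedure that succeeds with probability above $1/2$ throughout this class has $d\ge c'n/\ln^6(np)$, where $c'=c'(s,C')>0$.*

The first claim holds because $d\ge q^{s/2}$. The second holds because Theorem 3(a) forces $d\ge cq^{3s/2}/n^2$.

Theorem 1 also covers smooth regressions with vanishing signals. Let $\mathbf X\in[0,1]^p$, with all marginal densities of dimension at most $2s$ in $[1/\kappa,\kappa]$. Call $f$ *$\beta$-regular* if, for every $j\ge0$, it is within $L^2([0,1]^s)$ distance $2^{-j\beta}$ of a step function on the dyadic cubes of side $2^{-j}$. For $\beta\le1$, this class contains a Hölder ball of order $\beta$.

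**Corollary 2.** *Consider such designs with $\kappa\ge\kappa_0$, and $\beta$-regular $f$ satisfying (C2) with $u=n^{-\nu}$, $\nu>0$. Let $d=\lceil sn^\delta\rceil$ with $\delta\ge0$, and let $p\ge4sd$ and $\ln p=n^{o(1)}$. Uniform sure screening of size $d$ is possible if $\nu<\nu^*$ and impossible if $\nu>\nu^*$, where*

$$\nu^*=\min\left\{\frac{4\beta}{4\beta+s},\ \frac{(8+4\delta)\beta}{4\beta+3s},\ \frac{8\beta}{4\beta+3s-2}\right\}.$$

To see this, take a dyadic $q\asymp u^{-1/(2\beta)}$ in (3). A large proportionality constant ensures (C3). A small one makes the step functions of Appendix C $\beta$-regular.

## 4. Discussion

Under the stated conditions, and for a fixed signal strength, screening needs polynomially fewer observations than selection as $q$ and $d$ grow. The reason is that competing candidates can serve as controls for one another. Their matchings can be pooled, and under (C1\*) they supply a reweighting that makes (1) usable.

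These results concern sample size. Both algorithms start from all subsets of size $s$, so they are much slower than marginal screening. They also use $s$, $\kappa$ and $u$. If only a bound $\bar s$ on $s$ is known, one can run them for each possible size and take the union, which has at most $\bar sd$ elements.

We have not determined the sharp logarithmic factors or the rates for $\kappa$ near 1. The constants in Theorem 2 grow very quickly as $u\to0$, and the sharp dependence on $u$ under (C1\*) remains open.

## Appendix A. Proofs of Proposition 1 and Theorem 1

Identify a kernel with its integral operator. Then $K_S=W_SP_S$, where $W_S(\mathbf x)=q^s\Pr(\mathbf Z_S=\mathbf z_S)\in[1/\kappa,\kappa]$. Put $R_S=W_S(I-P_S)$, and let $R_{\mathcal C}$ be its average over $\mathcal C$. These operators are self-adjoint and nonnegative, with norm at most $\kappa$. Integrating in (4) gives

$$\mathcal I(\mathcal C_1,\mathcal C_2,\mathcal C_3)=\langle R_{\mathcal C_1}f,K_{\mathcal C_2}R_{\mathcal C_3}f\rangle.$$

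Since $\|R_Sf\|\le\kappa\sigma(S)$,

$$0\le\Psi(T)\le\kappa^3\Lambda^2,\qquad|\Phi(T)|\le\kappa^3\sigma(T)\Lambda. \tag{A.1}$$

Also, $u\le1$ and $\sigma(S)\le1$.

**Proof of Proposition 1.** Put $\tilde f=P_{\mathcal D}f$ and $\tilde\sigma(S)=\|\tilde f-P_S\tilde f\|$, so that $|\sigma-\tilde\sigma|\le c_0\sqrt u$. Let $\|\cdot\|_0$ be the $L^2$ norm for independent uniform slices. By (C1), it is within a factor $\sqrt\kappa$ of $\|\cdot\|$ on functions of at most $2s$ slices.

Let $E_B$ average uniformly over the coordinates in $B$, and set $b_\alpha=\|\tilde f-E_{\{\alpha\}}\tilde f\|_0$. The $E_{\{\alpha\}}$ are commuting orthogonal projections, so

$$\max_{\alpha\in B}b_\alpha\le\|\tilde f-E_B\tilde f\|_0\le\sum_{\alpha\in B}b_\alpha.$$

Label $\mathcal D=\{1,\ldots,s\}$ so that $b_1\ge\cdots\ge b_s$. Conditions (C2) and (C3) give $b_s\ge c\sqrt u$.

For $S\ne\mathcal D$, let $t(S)=\min(\mathcal D\setminus S)$. In the norm $\|\cdot\|_0$, the function of $\mathbf Z_S$ closest to $\tilde f$ is $E_{\mathcal D\setminus S}\tilde f$. Hence $\tilde\sigma(S)\asymp b_{t(S)}$. Let $\lambda_t$ be the proportion of $\mathcal C$ with $t(S)=t$. Since $\sum_t\lambda_t\ge1/2$, for small $c_0$ we have

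$$\Lambda\asymp\sum_t\lambda_tb_t\ge c\sqrt u.$$

Put $f_t=\tilde f-E_{\{t,\ldots,s\}}\tilde f$. This is a function of $\mathbf Z_{\mathcal D}$ with $\|f_t\|\le Cb_t$. If $S\supseteq\{1,\ldots,t-1\}$, then $R_S(\tilde f-f_t)=0$, and so

$$\langle f_t,R_S\tilde f\rangle=\langle\tilde f,R_S\tilde f\rangle\ge\tilde\sigma(S)^2/\kappa.$$

For every other $S$ we have $t(S)<t$ and $|\langle f_t,R_S\tilde f\rangle|\le Cb_tb_{t(S)}$. Averaging over $\mathcal C$ yields

$$Cb_t\|P_{\mathcal D}R_{\mathcal C}\tilde f\|\ge\langle f_t,R_{\mathcal C}\tilde f\rangle\ge c\lambda_tb_t^2-Cb_t\sum_{t'<t}\lambda_{t'}b_{t'}.$$

By induction on $t$, $\lambda_tb_t\le C\|P_{\mathcal D}R_{\mathcal C}\tilde f\|$ for all $t$. Thus $\|P_{\mathcal D}R_{\mathcal C}f\|\ge c\Lambda-\kappa c_0\sqrt u$. For small $c_0$,

$$\Psi(\mathcal D)\ge\|P_{\mathcal D}R_{\mathcal C}f\|^2/\kappa\ge c\Lambda^2.$$

Finally, (A.1) gives $|\Phi(\mathcal D)|\le Cc_0\Lambda^2$, which proves the bound on $\Theta(\mathcal D)$. ∎

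**Lemma A.1.** *Let $k_1,k_2,k_3$ be symmetric nonnegative kernels with $\mathrm Ek_j(\mathbf x,\mathbf X)\le\kappa$ and $\mathrm Ek_j(\mathbf x,\mathbf X)^2\le\kappa V_j$ for all $\mathbf x$. Let $h$ be a function of four observations with*

$$|h|\le4k_1(\mathbf X_1,\mathbf X_2)k_2(\mathbf X_2,\mathbf X_3)k_3(\mathbf X_3,\mathbf X_4).$$

*Put $a_j=1/m+V_j/m^2$. The batch estimate of $\mathrm Eh$ has variance at most $C(a_1+a_3+V_2a_1a_3)$. If $h$ is the integrand of (4) and $k_j=K_{\mathcal C_j}$, the variance is at most*

$$C\big(a_1\|R_{\mathcal C_3}f\|^2+a_3\|R_{\mathcal C_1}f\|^2+V_2a_1a_3\big).$$

**Proof.** Let $h_I$ be the conditional mean of $h$ given the observations in $I\subseteq\{1,2,3,4\}$. By Hoeffding's decomposition, the variance is at most $\sum_{I\ne\emptyset}m^{-|I|}\mathrm Eh_I^2$.

For a square integrable $G\ge0$, the kernel bounds and the Cauchy–Schwarz inequality give

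$$\sum_{\emptyset\ne I\subseteq\{1,2\}}m^{-|I|}\,\mathrm E\big[\mathrm E\{k_1(\mathbf X_1,\mathbf X_2)G(\mathbf X_2)\mid\mathbf X_i,i\in I\}^2\big]\le2\kappa^2a_1\mathrm EG^2. \tag{A.2}$$

We have $|h_{\{1,2\}}|\le k_1G(\mathbf X_2)$, with $G=4\kappa^2$ in general and $G=2|K_{\mathcal C_2}R_{\mathcal C_3}f|$ for (4). Thus (A.2) bounds the terms with $I\subseteq\{1,2\}$. The terms with $I\subseteq\{3,4\}$ are symmetric.

For the sets $I$ that meet both pairs, apply (A.2) to each argument of $k_2$ in turn. These terms total at most $Ca_1a_3\mathrm Ek_2^2\le CV_2a_1a_3$. ∎

By (C1), $K_{\mathcal C}$ satisfies the kernel bounds of the lemma with

$$V(\mathcal C)=|\mathcal C|^{-2}\sum_{S,S'\in\mathcal C}q^{|S\cap S'|}\le q^s.$$

**Lemma A.2.** *Assume (C1)–(C3), with $c_0$ as in Proposition 1. Let $\mathcal C$ be fixed with $|\mathcal C|\ge2$, write $V=V(\mathcal C)$, and suppose that*

$$m\ge C_2\{q^{s/2}/u+q^{s/4}(V/u)^{1/2}\}.$$

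*For suitable $\tau=\tau(s,\kappa)$, the score step has the following properties with probability at least $1-2p^se^{-\ell/8}$.*

*(i) If $C_2=C_2(s,\kappa)$ is large and $\mathcal D\in\mathcal C$, it retains $\mathcal D$ and multiplies $|\mathcal C|\sum_{T\in\mathcal C}\sigma(T)$ by at most $1-c$.*

*(ii) If $C_2=C_2(s,\kappa,u)$ is large, it discards a proportion at least $cu$ of $\mathcal C$, whether or not $\mathcal D\in\mathcal C$.*

**Proof.** Let $a=1/m+V/m^2$ and $a'=1/m+q^s/m^2$. Then $q^{s/2}a$ and $a'$ are at most $2u/C_2$, and $Va'\le q^sa$. By Lemma A.1, the batch estimates of $\Psi(T)$ and $\Phi(T)$ have respective variances at most

$$C(a\Lambda^2+q^sa^2),\qquad C\{a'\Lambda^2+a\sigma(T)^2+q^sa^2\}.$$

A median of $\ell$ independent unbiased estimates is within two standard deviations of its target, except with probability $e^{-\ell/8}$. Given $\eta>0$, we can therefore choose $C_2$ so that, with the stated probability and for all $T\in\mathcal C$,

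$$|\hat\Psi(T)-\Psi(T)|\le\eta\sqrt u(\sqrt u+\Lambda),\qquad|\hat\Phi(T)-\Phi(T)|\le\eta\sqrt u\{\sqrt u+\Lambda+\sigma(T)\}.$$

Write $\hat\Theta=\hat\Psi-\hat\Phi$.

(i) For small $\eta$, Proposition 1 and (A.1) give $\hat\Theta(\mathcal D)\ge c\Lambda^2$ and $\max\{u,\max_S\hat\Psi(S)\}\asymp\Lambda^2$. Fix $\tau$ small enough that $\mathcal D$ is retained.

Every retained $T$ has $\hat\Theta(T)\ge c\tau\Lambda^2$, and every $T$ has $\hat\Theta(T)\ge-C\Lambda\{\Lambda+\sigma(T)\}$. By (5), the average of $\hat\Theta$ is at most $C\eta\Lambda^2$. Taking $\eta$ small relative to $\tau$, we obtain

$$\frac1{|\mathcal C|}\sum_{T\text{ discarded}}\{1+\sigma(T)/\Lambda\}\ge c.$$

So the step removes a fixed proportion of either $|\mathcal C|$ or $\sum_T\sigma(T)$.

(ii) Take $\eta$ small enough that $|\hat\Theta-\Theta|\le\tau u/2$. The estimated scores then average at most $\tau u/2$ and are all at least $-C$. The retained scores exceed $\tau u$, and the claim follows. ∎

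**Proof of Theorem 1.** Each round uses fresh data, so we may condition on its pool. While $|\mathcal C|>d/s$,

$$V(\mathcal C)\le q^s/|\mathcal C|+q^{s-1}\le(s+1)q^s/\min(d,q).$$

Thus Lemma A.2(i) applies. The quantity $|\mathcal C|\sum_T\sigma(T)$ starts at no more than $p^{2s}$. It is at least $c\sqrt u\ge c/\sqrt n$ while $|\mathcal C|\ge2$. For large $C_1$, the algorithm therefore stops within $\ell$ rounds and retains $\mathcal D$, except with probability $2\ell p^se^{-\ell/8}\le1/(np)$. ∎

## Appendix B. Proof of Theorem 2

Constants in this appendix may depend on $s$, $\kappa$ and $u$. Step 1 below is an energy increment argument in the spirit of [7,10].

**Lemma B.1.** *Assume (C1\*), (C2) and (C3). The constants $J,M,c_0$ can be chosen so that the following holds for any fixed spread family when $m\ge Cq^{s/2}$. Except with probability $Cp^s\ell^Je^{-c\ell}$, the HSIC step discards at least half of the family and does not discard $\mathcal D$.*

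**Proof.** Every weight (7) lies between $2^{-J}$ and $(3/2)^J$, so $w/\mathrm Ew\le3^J$. For any $S$ with $|S|\le s$, Definition 2 gives

$$\frac1{|\mathcal B|}\sum_{B:\,B\cap S\ne\emptyset}q^{|B\cap S|}\le\sum_{\emptyset\ne E\subseteq S}M^{-|E|}\le\frac{2^s}M. \tag{B.1}$$

*Step 1: some weight makes the average HSIC small.* We first bound the effect of truncation in (7). Fix $\mathbf x'$ and put

$$N_B=\prod_{\alpha\in B}\frac{\mathbf 1(Z_\alpha=z'_\alpha)}{\Pr(Z_\alpha=z'_\alpha\mid Z_1,\ldots,Z_{\alpha-1})}.$$

By (C1\*), $K_B(\mathbf X,\mathbf x')\le\kappa^sN_B$. Successive conditioning gives $\mathrm EN_B=1$ and $\mathrm EN_BN_{B'}\le(\kappa q)^{|B\cap B'|}$. By (B.1), the average of the $N_B$ has variance at most $(2\kappa)^s/M$. Hence

$$\mathrm E\{K_{\mathcal B}(\mathbf X,\mathbf x')-\kappa^s\}_+\le\kappa^s(2\kappa)^{s/2}M^{-1/2}. \tag{B.2}$$

Let $\xi=\mathrm E(\chi\mid\mathbf Z_{-A})$. Again by (C1\*),

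$$|\xi|^2\le2q^{|A|}\sum_{\mathbf z}\Pr(\mathbf Z_A=\mathbf z\mid\mathbf Z_{-A})^2\le2\kappa.$$

The weights and the kernels $K_B$ depend only on $\mathbf Z_{-A}$. The average $\bar H_w$ of $H_w(B)$ over $\mathcal B$ is therefore

$$\bar H_w=\mathrm E_w\mathrm E'_w\big[K_{\mathcal B}(\mathbf X,\mathbf X')\langle\xi-\mathrm E_w\xi,\xi'-\mathrm E_w\xi\rangle\big],$$

where primes denote an independent copy.

Put $\gamma=\theta/(4\kappa^s\sqrt{8\kappa})$ and fix $J>2\kappa/\gamma^2$. By (B.2), we can take $M$ so large that replacing $K_{\mathcal B}$ by $2\kappa^sg$ changes $\bar H_w$ by at most $\theta$, for every weight.

Suppose that $\bar H_w>2\theta$, and let $v(\mathbf x')=\mathrm{cov}_w\{\xi,g(\mathbf X,\mathbf x')\}$. Then $\mathrm E_w|v(\mathbf X)|\ge2\gamma$. Since $|v|\le\sqrt{2\kappa}$, a fresh landmark satisfies $|v|\ge\gamma$ with probability at least $3^{-J}\gamma/\sqrt{2\kappa}$.

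For such a landmark, write $g=g(\cdot,\mathbf x')$, $w_\pm=w(1\pm g)$ and $p_\pm=(1\pm\mathrm E_wg)/2$. Then $\mathrm E_{w_\pm}\xi=\mathrm E_w\xi\pm v/(2p_\pm)$, so

$$\sum_\pm p_\pm|\mathrm E_{w_\pm}\xi|^2\ge|\mathrm E_w\xi|^2+|v|^2.$$

One of the two signs thus increases $|\mathrm E_w\xi|^2$ by at least $\gamma^2$.

Start with $w=1$ and repeat this while $\bar H_w>2\theta$, using the $t$th landmark set at stage $t$. Except with probability $Je^{-c\ell}$, a suitable landmark is available at every stage. There cannot be $J$ increases, because $|\xi|^2\le2\kappa$. So some weight has $\bar H_w\le2\theta$. For that weight, at least half of the sets $B$ have $H_w(B)\le4\theta$.

*Step 2: every weight leaves the active HSIC large.* Suppose that $\mathcal D=A\cup B_0$ belongs to the family. Given $w$, define $w'$ by deleting from $K_{\mathcal B}$ the summands with $B\cap\mathcal D\ne\emptyset$. Since $\mathrm E\{K_B(\mathbf X,\mathbf x')\mid\mathbf Z_{\mathcal D}\}\le\kappa q^{|B\cap\mathcal D|}$, (B.1) gives

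$$\mathrm E(|w-w'|\mid\mathbf Z_{\mathcal D})\le J2^{J+s}\kappa/M.$$

The weight $w'$ depends only on $\mathbf Z_{-\mathcal D}$, so $q^s\Pr_{w'}(\mathbf Z_{\mathcal D}=\mathbf z)\ge1/\kappa$. After increasing $M$, we get

$$\pi(\mathbf z):=q^s\Pr{}_w(\mathbf Z_{\mathcal D}=\mathbf z)\ge1/(2\kappa).$$

Let $\pi'$ be $q^s$ times the product of the two marginal probabilities of $\mathbf Z_A$ and $\mathbf Z_{B_0}$ under $\Pr_w$. Put $f_w=\mathrm E_w(f\mid\mathbf Z_{\mathcal D})$ and $\bar f_w=\mathrm E_w(f\mid\mathbf Z_A)$. Then

$$H_w(B_0)=q^{-s}\sum_{\mathbf z}\big\{(\pi-\pi')^2+|\pi f_w-\pi'\bar f_w|^2\big\}.$$

Since $\pi(f_w-\bar f_w)=(\pi f_w-\pi'\bar f_w)-(\pi-\pi')\bar f_w$ and $|\bar f_w|\le1$,

$$2H_w(B_0)\ge q^{-s}\sum_{\mathbf z}\pi^2|f_w-\bar f_w|^2\ge\|f_w-\bar f_w\|^2/(4\kappa^3).$$

Condition (C2) gives $\|f-\bar f_w\|\ge\sqrt u$, and (C3) gives $\|f-f_w\|\le(1+3^J)c_0\sqrt u$. For small $c_0$, we conclude that $H_w(B_0)\ge u/(32\kappa^3)=8\theta$.

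*Step 3: estimation.* Condition on the landmarks, and expand the inner product in (6) into four terms. After relabelling the observations and dividing by a constant, each term satisfies Lemma A.1. Its kernels are among $1,K_A,K_B,K_{A\cup B}$, with $V_1V_2V_3=q^s$. The variance is therefore at most $C(1/m+q^s/m^2)$.

The weights are bounded above and below. So when $m\ge Cq^{s/2}$, a batch estimates $H_w(B)$ within $\theta$ with probability at least $3/4$. There are at most $p^s(3\ell)^J$ pairs $(B,w)$, and each median fails with probability at most $e^{-\ell/8}$. The threshold $6\theta$ now separates the cases in Steps 1 and 2. ∎

**Proof of Theorem 2.** Suppose that the remainder $\mathcal R$ contains at least half of the pool. Then $|\mathcal R|\ge\max\{2,d/(2s)\}$, since a spread family has at least two members. For $S\in\mathcal R$ and $A\subseteq S$, at most $(Mq)^{s-|A|}$ members of $\mathcal R$ meet $S$ in $A$. Hence

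$$V(\mathcal R)\le(1+M)^sq^s/|\mathcal R|\le Cq^s/d,$$

and Lemma A.2 applies. In the other case, Lemma B.1 applies to each of at most $p^s$ spread families.

Every round thus retains $\mathcal D$ and removes a fixed proportion of the pool. For large $C_1$, the algorithm stops within $\ell$ rounds. The total failure probability is at most $Cp^{2s}\ell^{J+1}e^{-c\ell}\le1/(np)$. ∎

## Appendix C. Proof of Theorem 3

Constants in this appendix depend only on $s$.

### C.1. Reductions

We construct distributions of $\mathbf Z$ and a sign $U$ with $\mathrm E(U\mid\mathbf Z)=\epsilon F(\mathbf Z_{\mathcal D})$, where $|F|\le1$. Let $Y$ be $U$ times an independent uniform variable on $(0,1)$. Let $X_\alpha$ be uniform on the $Z_\alpha$th of $q$ equal subintervals of $[0,1]$, using independent randomness.

Then $f=\phi_0+\epsilon F\phi_1$ for fixed vectors $\phi_0$ and $\phi_1\ne0$, so (C3) holds with $c_0=0$. In each construction, the variance of $F$ given any $s-1$ active coordinates is at least $c$. Hence (C2) holds with $\epsilon=C\sqrt u$, and $\epsilon\le1/2$ if $u_0$ is small.

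Each construction has $N=4d$ priors, with active sets $\mathcal D_1,\ldots,\mathcal D_N$. Every $\mathcal D_a$ contains an index that lies in no other. Let $\mathbb P_a$ be the law of the sample under the $a$th prior, and let $\mathbb P_0$ be a reference law. Some $a$ has $\mathbb P_0(\mathcal D_a\subseteq\hat{\mathcal D})\le1/4$. It therefore suffices to show that $\mathrm{TV}(\mathbb P_a,\mathbb P_0)\le1/4$ for all $a$.

We take $q=br$, where $b$ is a constant, and write each $Z_\alpha$ as a *coarse index* in $\{1,\ldots,r\}$ and a residue modulo $b$. For a set of coordinates, the *block* is the vector of coarse indices, and the *position* is the sum of the residues modulo $b$. Unused coordinates are independent and uniform.

For a general $q\ge b$, start with $b\lfloor q/b\rfloor$ levels and split some of them randomly into two equal parts. This changes $\kappa$ by a factor of at most $4^s$.

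The Hellinger distance $\mathrm{Hel}$ bounds the total variation distance, and its square is subadditive over products.

**Lemma C.1.** *Suppose that two laws of $k$ signs each have the form $2^{-k}\mathrm E\prod_i(1+\epsilon U_iF_i)$, where the expectation is over variables $F_i$ with $|F_i|\le1$ and $\mathrm EF_i=0$. Then $\mathrm{Hel}^2\le Ck^2\epsilon^4$.*

**Proof.** By Parseval's identity, each law has chi-squared divergence at most $(1+\epsilon^2)^k-1-k\epsilon^2$ from the uniform law. This proves the claim when $k\epsilon^2\le1$. Otherwise the claim is trivial. ∎

### C.2. Independent predictors

This construction is standard; see [18]. Take $b=2$, independent uniform predictors and disjoint sets $\mathcal D_a$. Let $F=\zeta(-1)^{\text{position}}$, with an independent fair sign $\zeta$ for each block of $\mathcal D_a$. Under $\mathbb P_0$, let $F=0$.

A block containing one observation has the same law under both. By Lemma C.1, $\mathrm{Hel}^2\le C\epsilon^4n^2/r^s$. So screening fails for $n\le cq^{s/2}/u$.

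### C.3. Candidates with a common core

Take $b=2$ and $\mathcal D_a=A\cup\{a\}$, where $|A|=s-1$ and $\mathbf Z_A$ is uniform. Independently for each $a$ and each block of $A$, draw $\vartheta$ uniformly from $\{0,1/2\}$ and draw fair signs $\zeta_1,\ldots,\zeta_r$. Put $\xi(z)=\zeta_j(-1)^{\text{residue}}$, where $j$ is the coarse index of $z$. Given $\mathbf Z_A$, the $Z_a$ are independent with probabilities $\{1+\vartheta\xi(z)\}/q$. Thus (C1) holds with $\kappa=4^s$.

Draw a further fair sign $\zeta_0$ for each block. Under the $a$th prior, use the parameters of coordinate $a$ to define

$$F=\frac{\zeta_0}2(-1)^{\text{position of }A}\,\frac{2\vartheta+\xi(Z_a)/4}{1+\vartheta\xi(Z_a)}.$$

The last ratio takes the values $\pm1/4$ when $\vartheta=0$, and $5/6$ and $3/2$ when $\vartheta=1/2$. This gives the required conditional variances. Under $\mathbb P_0$, replace the ratio by $2\vartheta'$, where $\vartheta'$ is an independent copy of $\vartheta$ for each block.

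The law of the predictors is the same under $\mathbb P_a$ and $\mathbb P_0$, and the coordinates outside $\mathcal D_a$ cancel from the likelihood ratio. Condition on $\mathbf Z_A$ and on the coarse indices of $Z_a$, and absorb $(-1)^{\text{position of }A}$ into $U$. For the $k$ observations in a block, the residues and signs have density proportional to

$$\mathrm E\prod_{i=1}^k(1+\vartheta\xi_i+\epsilon U_i\zeta_0v_i/2).$$

Here $v_i=2\vartheta+\xi_i/4$ under $\mathbb P_a$, and $v_i=2\vartheta'(1+\vartheta\xi_i)$ under $\mathbb P_0$.

If the coarse indices are distinct, the $\xi_i$ average out and the two densities agree. They also agree if $k\le3$. Indeed, odd powers of $\epsilon$ vanish, and with $\rho_{ij}=\mathrm E\xi_i\xi_j$, both laws give

$$\mathrm Ev_1v_2=\frac12+\frac{\rho_{12}}{16},\qquad\mathrm Ev_1v_2(1+\vartheta\xi_3)=\frac12+\frac{\rho_{12}+\rho_{13}+\rho_{23}}{16}.$$

Two coarse indices coincide with probability at most $k^2/r$. By Lemma C.1,

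$$\mathrm{Hel}^2\le\frac{C\epsilon^4}r\sum_{\text{blocks}}\mathrm E\{k^4\mathbf 1(k\ge4)\}\le\frac{C\epsilon^4n^4}{r^{3s-2}}.$$

So under (C1), screening fails for $n\le cq^{3s/4}/\sqrt{uq}$.

### C.4. Disjoint candidates with a common latent variable

It remains to prove the bound $q^{3s/4}/\sqrt{ud}$ under (C1\*). We need inactive groups of predictors that imitate the active group on every configuration of at most three observations without a cycle.

Let $\Gamma$ be a finite latent variable. Given $\Gamma$, let $T_0,T_1$ be independent with probabilities $\pi_e(t,\Gamma)/b$, $e\in\{0,1\}$, on a set of $b$ *types*. Let $W_e$ be $b\Pr(T_e=t)$ evaluated at $t=T_e$. For a function $\varphi$ on the types, put

$$F=\varphi(T_1),\qquad G=\mathrm E(F\mid T_0),\qquad\omega=\mathrm E(W_0\mid\Gamma),\qquad h=\mathrm E(W_0G\mid\Gamma).$$

Define $\Delta\in\mathbb R^5$ by

$$\Delta_1=\mathrm EW_1F^2-\mathrm EW_0G^2,\qquad\Delta_2=\mathrm EW_1^2F^2-\mathrm EW_0^2G^2,$$

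$$\Delta_3=\mathrm EW_1Fh-\mathrm Eh^2,\qquad\Delta_4=\mathrm E\omega Fh-\mathrm Eh^2,\qquad\Delta_5=\mathrm EW_1\omega F^2-\mathrm Eh^2.$$

**Lemma C.2.** *There is such a model with $\pi_0,\pi_1>0$, $|\varphi|\le1$, $\varphi\not\equiv0$ and $\Delta=0$, which also has the following properties.*

*(a) There are involutions $t\mapsto-t$ and $\Gamma\mapsto-\Gamma$, the latter preserving the law of $\Gamma$, such that $\pi_e(-t,-\Gamma)=\pi_e(t,\Gamma)$ and $\varphi(-t)=-\varphi(t)$.*

*(b) Let $\pi_e^+(t,\Gamma)=\{\pi_e(t,\Gamma)+\pi_e(-t,\Gamma)\}/2$. For some function of $\Gamma$, called its class, $\pi_0^+(t,\Gamma)=\mathrm E\{\pi_1^+(t,\Gamma)\mid\text{class}\}$.*

**Proof.** We first allow zero probabilities and treat the weights $W_e$ as free parameters.

An *elementary model* is defined as follows. Draw one of at most two classes. Given the class, draw iid labels $I$ and $V$. A label equals $0$ with a class-dependent probability $\varpi\in(0,1)$, and otherwise equals a label belonging to that class alone. Let $\zeta$ be an independent fair sign. Put

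$$\Gamma=(\text{class},I,\zeta),\qquad T_1=(I,\zeta),\qquad T_0=(V,\zeta'),$$

where $\zeta'$ is a sign with $\mathrm E(\zeta'\mid\Gamma,V)=\zeta\rho(I)$. Here $0<\rho\le1$ and $\rho(0)=1$. Set $\varphi(v,\pm1)=\pm\psi(v)$ for an arbitrary real function $\psi$. Finally, let $W_1=W(I)$ and $W_0=W(V)$, where $W(0)=\lambda>0$ and $W=0$ on the other labels.

Write

$$x=\psi(0),\qquad y=\frac{\mathrm E\{\varpi\psi(I)\rho(I)\}}{\mathrm E\varpi},\qquad z=\mathrm E\{\varpi^2\psi(I)\rho(I)\},\qquad Q=\mathrm E\{\varpi^2\rho(I)^2\}.$$

For $\lambda=1$ we have $\omega=\varpi$, $G=\zeta'y$ on $\{V=0\}$, and $h=\zeta y\varpi\rho(I)$. Thus

$$\Delta_1=\Delta_2=(x^2-y^2)\mathrm E\varpi,\quad\Delta_3=xy\mathrm E\varpi^2-y^2Q,\quad\Delta_4=yz-y^2Q,\quad\Delta_5=x^2\mathrm E\varpi^2-y^2Q.$$

For general $\lambda$, $\Delta_1$ is multiplied by $\lambda$ and the other coordinates by $\lambda^2$. The pair $(x,y)$ can be chosen freely. With two classes having different $\varpi$, so can $(x,y,z)$.

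Suppose that $\sum_ic_i\Delta_i\ge0$ for all elementary models. We show that every $c_i$ is zero.

1. Letting $\lambda\to0$ gives $c_1=0$, since $x^2-y^2$ takes both signs.
2. Varying $z$ with $y\ne0$ gives $c_4=0$.
3. With one class and $\varpi\to0$, the term in $\Delta_2$ dominates, so $c_2=0$.
4. With one class, put $\rho=\varpi$ on the second label. Dividing by $\varpi^2$ and letting $\varpi\to0$ gives $c_3xy+c_5x^2\ge0$ for all $x,y$. Hence $c_3=0$ and $c_5\ge0$.
5. Taking $x=0$ and $y=1$ gives $c_5\le0$.

By compactness of the unit sphere, there are finitely many elementary models whose vectors $\Delta$ contain $0$ in the interior of their convex hull. Mix these models with equal probabilities, keeping their classes and labels distinct. Let $\Delta^{(j)}$ be the vector obtained when $\psi$ is set to zero outside model $j$. The following changes keep $0$ in the interior of the convex hull of the $\Delta^{(j)}$.

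First, perturb the probabilities and weights slightly so that they are rational and all weights are positive. Next, multiply all weights by one constant so that $\mu(v)=\Pr(V=v)/W(v)$ sums to one. This multiplies each coordinate of $\Delta$ by a positive factor. Finally, with a small probability $\delta$ and independently for each $e$, replace $T_e$ by a label drawn from $\mu$ and a fair sign. At the same time, replace $W$ by $(1-\delta)W+\delta$. Now $\Pr\{T_e=(v,\pm1)\}=W(v)\mu(v)/2$.

Choose $\lambda_j>0$ with $\sum_j\lambda_j\Delta^{(j)}=0$, and multiply $\psi$ on model $j$ by $\sqrt{\lambda_j}$. The vector $\Delta$ is quadratic in $\psi$. Its cross terms vanish, because reversing the signs attached to the classes and labels of one model preserves the joint law. Hence $\Delta=0$. The function $\psi$ is nonzero, and we rescale it so that $|\psi|\le1$.

Choose $b$ so that every $b\mu(v)/2$ is an integer, and split $(v,\pm1)$ into that many equally likely types. The weights now have their required meaning, and $\pi_e\ge\delta$. Sign reversal gives (a). Property (b) follows from

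$$\pi_1^+=(1-\delta)\frac{\mathbf 1(I=v)}{\mu(v)}+\delta,\qquad\pi_0^+=(1-\delta)\frac{\Pr(V=v\mid\text{class})}{\mu(v)}+\delta.\qquad∎$$

*The priors.* Take disjoint groups $\mathcal D_1,\ldots,\mathcal D_N$. For each block of each group, draw an independent uniform bijection from positions to types. This assigns a type $t_j(\mathbf z)$ to every value $\mathbf z$ of group $j$.

Under the $a$th prior, each observation has its own copy of $\Gamma$. Given $\Gamma$, the groups are independent, and group $j$ has probabilities $q^{-s}\pi_e\{t_j(\mathbf z),\Gamma\}$ with $e=\mathbf 1(j=a)$. Let $F=\varphi\{t_a(\mathbf Z_{\mathcal D_a})\}$. The $\pi_e$ are bounded above and below by absolute constants. So (C1\*) holds given $\Gamma$, and hence also after averaging over $\Gamma$. Varying one residue runs through all types, which gives the required conditional variances.

Under $\mathbb P_0$, every group uses $\pi_0$, and $F$ is replaced by $\mathrm E\{\varphi(T_1)\mid\Gamma\}$.

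*Comparison on trees.* Under all these laws, the blocks of the observations in the different groups are independent and uniform. Condition on them, and form the bipartite graph joining each observation to its $N$ blocks. Different components are independent. In a component, the positions and signs have density proportional to

$$\mathrm E\prod_i\Big\{(1+\epsilon U_iF_i)\prod_{j=1}^N\pi_{e}(t_{ij},\Gamma_i)\Big\}, \tag{C.1}$$

where $t_{ij}$ is the type of observation $i$ in group $j$. Suppose that the component is a tree with $k$ observations.

Reversing all types and latent variables shows that the odd powers of $\epsilon$ in (C.1) vanish. Consider next the constant term. Cut one edge, and reverse all types and latent variables on the block's side of it. Only the factor on that edge changes, so it may be replaced by $\pi_e^+$. Do this for every edge, and then average each $\Gamma_i$ given its class. By (b), the constant terms under $\mathbb P_a$ and $\mathbb P_0$ agree.

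The positions therefore have the same law under both. Applying Lemma C.1 conditionally on them gives $\mathrm{Hel}^2\le Ck^2\epsilon^4$ for the component. If no block of group $a$ contains two observations, averaging over the types $t_{ia}$ shows that the two laws are equal.

They are also equal if $k\le3$. Only the coefficients of $\epsilon^2U_iU_{i'}$ remain to be compared. By inclusion–exclusion, an average over a random bijection is a linear combination of averages in which the observations of the block are divided into parts, each part receiving an independent uniform type. The coefficients depend only on the positions. It thus suffices to compare the two laws after such a division.

If $i$ and $i'$ become disconnected, their coefficient vanishes by sign reversal. If no part of group $a$ contains two observations, the coefficients agree as before. The remaining cases are listed below. In the path, observations 1 and 2 share a part of group $a$, and observations 2 and 3 share a part of another group.

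| Configuration | Under $\mathbb P_a$ | Under $\mathbb P_0$ |
|---|---|---|
| Two observations in one part of group $a$ | $\mathrm EW_1F^2$ | $\mathrm EW_0G^2$ |
| Three observations in one part of group $a$ | $\mathrm EW_1^2F^2$ | $\mathrm EW_0^2G^2$ |
| Path, coefficient of $U_1U_2$ | $\mathrm EW_1\omega F^2$ | $\mathrm E\omega Fh$ |
| Path, coefficient of $U_2U_3$ | $\mathrm EW_1Fh$ | $\mathrm E\omega Fh$ |
| Path, coefficient of $U_1U_3$ | $\mathrm EW_1Fh$ | $\mathrm Eh^2$ |

To obtain these entries, integrate out the end observations. An end observation whose sign does not appear in the coefficient contributes $W_e$. One whose sign appears contributes $W_1F$ if its part uses $\pi_1$, and $W_0G$ if its part uses $\pi_0$. The two columns agree because $\Delta=0$.

*Counting components.* Put $\eta=nN/r^s$ and suppose that $\eta\le1/6$. Consecutive blocks on a cycle belong to different groups, so the expected number of cycles through $k$ observations is at most $\eta^k$. The graph has a cycle with probability at most $2\eta^2$.

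A tree component contributes only if $k\ge4$ and two of its observations share a block of group $a$. Its observations then have a spanning tree whose edges are labelled by groups, with at least one label equal to $a$. By Cayley's formula, the expected number of such components of size $k$ is at most

$$\binom nkk^{k-2}(k-1)N^{k-2}r^{-s(k-1)}\le\frac{n^2}{r^s}e^k\eta^{k-2}.$$

Summing $Ck^2\epsilon^4$ over these components gives

$$\mathrm{TV}(\mathbb P_a,\mathbb P_0)\le2\eta^2+C\epsilon^2n^2N/r^{3s/2}. \tag{C.2}$$

Let $n_0=q^{3s/4}/\sqrt{ud}$. If $q<b$ or $n_0\le q^{s/2}/u$, Section C.2 already shows that screening fails for $n\le cn_0$. Otherwise $n_0\le n_0^2u/q^{s/2}=q^s/d$. Then $n\le cn_0$ makes $\eta$ small and makes (C.2) at most $1/4$.

Together with Section C.2, this proves part (a) of Theorem 3. Since (C1\*) implies (C1), adding Section C.3 proves part (b). ∎
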